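# A short proof of quadratic convergence for Secant-like methods with symmetric divided differences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hernández-Verón, Hueso and Martínez introduced a uniparametric family of Secant-like methods whose main property is local convergence of order two for every value of the parameter. We give a short proof of this theorem, for a $C^3$ operator at a simple zero and, as in their analysis, for the integral divided difference. The current error plus the square of the previous error satisfies the same one-step inequality as the error of Newton's method. This yields existence of the iterates, convergence and the order at once. We also show that their two convergence theorems for non-differentiable operators need corrections, and we prove corrected versions briefly.

*2020 Mathematics Subject Classification.* 65H10, 65J15.

*Key words and phrases.* Secant-like methods, Kurchatov's method, divided differences, order of convergence.

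## 1. Introduction

Let $F:D\subseteq\mathbb R^m\to\mathbb R^m$ be continuous on an open convex set $D$, and consider the equation $F(x)=0$. Newton's method solves it with quadratic convergence but requires $F'$. Derivative-free methods replace $F'$ by a first-order divided difference, that is, a linear operator $[y,z;F]$ such that

$$[y,z;F](y-z)=F(y)-F(z).$$

The Secant method uses the last two iterates as nodes and has order $(1+\sqrt5)/2$. Kurchatov [6] recovered order two by placing the nodes symmetrically about the current iterate. Hernández-Verón, Hueso and Martínez [5] embedded his method in the family

$$\begin{cases}x_{-1},x_0\in D,\quad \lambda\in[0,1],\\ y_n=x_n-\lambda(x_n-x_{n-1}),\qquad z_n=x_n+\lambda(x_n-x_{n-1}),\\ x_{n+1}=x_n-A_n^{-1}F(x_n),\qquad A_n=[y_n,z_n;F].\end{cases}\tag{1.1}$$

Here $\lambda=1$ gives Kurchatov's method and, for smooth $F$, $\lambda=0$ gives Newton's method.

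The main theorem of [5], its Theorem 2.1, states that for smooth $F$ every member of (1.1) converges locally to a simple zero with order two. The proof there expands successively about $y_n$, $x_n$ and the zero, and inverts a series by undetermined coefficients. It then finds the order by assuming a power law for the errors. Convergence itself is taken for granted.

For $\lambda=1$ there are also analyses under Lipschitz conditions on divided differences, which give explicit radii; see [1, 2]. Write $e_n=x_n-x^*$ for the error at the zero $x^*$. In [1, Theorem 3.1 and Corollary 3.3], which concern a least-squares extension of Kurchatov's method, the argument has three stages:

- a bound for $\|e_{n+1}\|$ in terms of $\|e_n\|$ and $\|x_n-x_{n-1}\|$;
- a linear majorizing recurrence, which proves convergence;
- a passage to order two through a lower bound $\|e_n\|\ge c\|e_{n-1}\|^2$, which an upper estimate does not by itself supply.

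The classical tool for the last stage is the theory of $R$-orders of multistep recurrences [7, Chapter 9].

Our objective is to replace these stages by a single estimate. We measure the state of the iteration by

$$s_n=\|e_n\|+\|e_{n-1}\|^2,\tag{1.2}$$

and one Taylor expansion in this scale gives $s_{n+1}\le Ks_n^2$. No series is inverted, no separate convergence proof is needed, and no result on recurrences is invoked.

Two ingredients are borrowed. The divided difference is expanded directly at the zero, as in Grau-Sánchez, Noguera and Amat [4, Section 2]. The normalization $F'(x^*)=I$ is the usual affine invariance [3]. Weighted sums such as (1.2) are a familiar Lyapunov-type device; the simplification comes from using one to organize both the expansion and the induction.

Section 2 proves the main theorem and is independent of the rest. For completeness, Sections 3 and 4 treat the semilocal and local theorems of [5] for non-differentiable operators. These two theorems fail as printed, so we prove corrected statements. Section 5 contains examples, including the counterexamples, and Section 6 the conclusions.

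We write $B(x,\varrho)$ for an open ball. The only outside results used are Taylor's formula and the Banach lemma: if $\|T^{-1}\|\le\beta$ and $\beta\|A-T\|\le p<1$, then $A$ is invertible and $\|A^{-1}\|\le\beta/(1-p)$.

## 2. Local order of convergence

A sequence has *$R$-order at least two* if $\|e_n\|\le Bb^{2^n}$ for some $B>0$ and $b\in(0,1)$. The *local order* is read from the error equation: a leading term in $e_n^ie_{n-1}^j$ corresponds to the positive root of $t^2-it-j$. Definition 2.1 of [5] is worded for one leading term, but the proof there applies it to an equation with two, each of which gives the root $2$. We use the expression in the same way. Section 5.1 shows that in general both terms must be kept.

As in [5, Section 2], the divided difference in this section is the mean of $F'$ over the segment joining the nodes:

$$[x-h,x+h;F]=\frac12\int_{-1}^{1}F'(x+th)\,dt .\tag{2.1}$$

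This formula also covers $h=0$. We put $C_j=\frac1{j!}F'(x^*)^{-1}F^{(j)}(x^*)$ and abbreviate $C_3(u,u,x)$ to $C_3u^2x$, and similarly for other products.

**Theorem 2.1.** *Let $F$ be of class $C^3$ near a zero $x^*\in D$ at which $F'(x^*)$ is non-singular, and let the divided differences be given by (2.1). There are $r,K>0$ with the following property. For every $\lambda\in[0,1]$ and all starting points with $s_0\le r$, the sequence (1.1) is well defined and*

$$s_{n+1}\le Ks_n^2,\qquad \|e_n\|\le K^{-1}2^{-2^n}\qquad(n\ge0).\tag{2.2}$$

*Moreover,*

$$e_{n+1}=C_2e_n^2+\lambda^2C_3e_{n-1}^2e_n+o\big(\|e_n\|^2+\|e_{n-1}\|^2\|e_n\|\big).\tag{2.3}$$

*Thus $x_n\to x^*$, with local order two and $R$-order at least two.*

*Proof.* Replacing $F$ by $F'(x^*)^{-1}F(x^*+\cdot)$ turns $x_n$ into $e_n$, so we may assume $x^*=0$ and $F'(0)=I$. Consider one step from an arbitrary pair $(x_{n-1},x_n)=(u,x)$, and put

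$$s=\|x\|+\|u\|^2,\qquad h=\lambda(x-u),\qquad A=[x-h,x+h;F].$$

The symbols $O$ and $o$ refer to $s\to0$ and are uniform in $\lambda\in[0,1]$ and $t\in[-1,1]$.

We have $x=O(s)$ and $u=O(\sqrt s)$. So $w=x+th=-t\lambda u+O(s)$ lies in $D$ for small $s$, and Taylor's formula $F'(w)=I+2C_2w+3C_3w^2+o(\|w\|^2)$ reads

$$F'(x+th)=I+2C_2(x+th)+3t^2\lambda^2C_3u^2+o(s).$$

On $[-1,1]$ the mean of $t$ is $0$ and the mean of $3t^2$ is $1$. Hence

$$A=I+2C_2x+\lambda^2C_3u^2+o(s).$$

In particular, $A$ is invertible for small $s$, and $A^{-1}=I+O(s)$. Since $F(x)=x+C_2x^2+o(s\|x\|)$, the next iterate is

$$x^+=A^{-1}\big(Ax-F(x)\big)=C_2x^2+\lambda^2C_3u^2x+o(s\|x\|).\tag{2.4}$$

This is $O(s^2)$. So there are $K,r>0$ such that, whenever $s\le r$, the step is defined and

$$\|x^+\|+\|x\|^2\le Ks^2 .$$

Decrease $r$ so that $Kr\le\frac12$. If $s_n\le r$, then $s_{n+1}\le Ks_n^2\le r$. By induction all steps are defined and $Ks_n\le(Ks_0)^{2^n}\le2^{-2^n}$. This proves (2.2), and (2.4) is (2.3). The two terms of (2.3) correspond to $t^2-2t$ and $t^2-t-2$, both with positive root $2$. $\square$

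The hypothesis $s_0\le r$ holds as soon as $x_{-1}$ and $x_0$ are close enough to $x^*$, so Theorem 2.1 contains [5, Theorem 2.1]. The symmetry of the nodes enters only through the vanishing mean of $t$. This removes the term $2tC_2h$, whose size is in general $\sqrt s$ rather than $s$.

Equation (2.3) has the same two monomials as [5, (2.10)], where the coefficients are printed as $-C_2$ and $-3\lambda^2C_3$. The exact computation in Section 5.1 confirms the coefficients in (2.3).

## 3. Semilocal convergence

In this section and the next, $F$ is only continuous and $\lambda\in(0,1]$. The divided differences are arbitrary, subject to

$$\|[x,y;F]-[v,w;F]\|\le\omega(\|x-v\|,\|y-w\|)\tag{3.1}$$

for $x\ne y$ and $v\ne w$ in $D$, where $\omega\ge0$ is non-decreasing in each argument. If an iterate is a zero of $F$, the process stops and the sequence is regarded as constant from then on. The estimates in these two sections are those of [5]; we only shorten the inductions and repair the hypotheses.

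Assume the following conditions.

**(SL1)** $\|x_0-x_{-1}\|=\alpha>0$, $\|A_0^{-1}\|\le\beta$ and $\|A_0^{-1}F(x_0)\|\le\eta$.

**(SL2)** There is $R>0$ such that the numbers

$$p=\beta\,\omega\big(R+\lambda\alpha,R+\lambda(\eta+\alpha)\big),\qquad q=\beta\max\{\omega(\lambda\alpha,\eta+\lambda\alpha),\ \omega(\lambda\eta,(1+\lambda)\eta)\}$$

satisfy $p+q<1$ and $(1-Q)R=\eta$, where $Q=q/(1-p)$.

**(SL3)** $x_{-1}\in B(x_0,R+\eta)\subseteq D$.

These are the conditions of [5, Theorem 3.2], except that the factor $\beta$ in $q$ is missing there. Section 5.2 shows that it cannot be omitted.

**Theorem 3.1.** *Under (3.1) and (SL1)–(SL3), the sequence (1.1) is well defined and converges to a zero $x^*\in\overline{B(x_0,R)}$ of $F$. For $n\ge1$ it satisfies $\|x_n-x_0\|\le(1-Q^n)R$, so it stays in $B(x_0,R)$ if $q>0$.*

*Proof.* Put $d_n=\|x_n-x_{n-1}\|$, so that $d_0=\alpha$ and $d_1\le\eta$. Suppose that $d_k\le Q^{k-1}\eta$ for $1\le k\le n$ and that the process has not stopped before $x_n$. Summing gives $\|x_k-x_0\|\le(1-Q^k)R$ for these $k$. From

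$$F(x_n)=\big([x_{n-1},x_n;F]-A_{n-1}\big)(x_n-x_{n-1})$$

and (3.1) we obtain

$$\beta\|F(x_n)\|\le\beta\,\omega(\lambda d_{n-1},\eta+\lambda d_{n-1})\,d_n\le qd_n.\tag{3.2}$$

If $F(x_n)=0$, we are done. Otherwise $q>0$, so $y_n\in B(x_0,R)$ and $z_n\in B(x_0,R+\lambda\eta)$. These nodes are distinct, and $y_0,z_0$ are at distance $\lambda\alpha$ from $x_0$. Hence (3.1) gives $\beta\|A_n-A_0\|\le p$. By the Banach lemma and (3.2), $x_{n+1}$ is defined and $d_{n+1}\le Qd_n$, which completes the induction.

Since $Q<1$, the sequence converges. Its limit is a zero of $F$ by (3.2) and continuity. $\square$

## 4. Local convergence from auxiliary points

Let $F(x^*)=0$ and $d=\|x_0-x^*\|$, and assume the following conditions.

**(L1)** There is $\tilde x\in D$ with $\|\tilde x-x^*\|=\delta>0$ and $\|[x^*,\tilde x;F]^{-1}\|\le\beta$. For all $x\ne y$ in $D$,

$$\|[x,y;F]-[x^*,\tilde x;F]\|\le\omega_0(\|x-x^*\|,\|y-\tilde x\|),$$

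where $\omega_0\ge0$ is non-decreasing in each argument.

**(L2)** There is $R>0$ such that $p=\beta\omega_0(R,\delta+R)$ and $q=\beta\omega(2\lambda R,(1+2\lambda)R)$ satisfy $p+q<1$ and $R=(1+(1+\lambda)M)d$, where $M=q/(1-p)$.

**(L3)** $D$ contains $B(x^*,R)$, and also its closure if $\lambda=1$. The points $x_{-1}\ne x_0$ and $z_0$ lie in $B(x^*,R)$.

There are two changes from [5, Theorem 4.4]. We require the closure when $\lambda=1$. We also assume $z_0\in B(x^*,R)$ in place of $\|x_{-1}-x^*\|<(R-d)/\lambda$, which was meant to ensure this inclusion but does not (Section 5.3).

**Theorem 4.1.** *Under (3.1) and (L1)–(L3), the sequence (1.1) is well defined, stays in $B(x^*,R)$ and satisfies $\|e_n\|\le M^nd$ for $n\geq 1$. In particular, it converges to $x^*$.*

*Proof.* Suppose that $x_{n-1}\ne x_n$ lie in $B(x^*,R)$, that $0<\|e_n\|\le d$, and that $z_n\in D$ with $\|z_n-x^*\|\le R$. All of this holds for $n=0$. Since $y_n\in B(x^*,R)$, condition (L1) and the Banach lemma give $\|A_n^{-1}\|\le\beta/(1-p)$. We have $\|y_n-x_n\|\le2\lambda R$ and

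$$e_{n+1}=A_n^{-1}\big(A_n-[x_n,x^*;F]\big)e_n,$$

so (3.1) gives $\|e_{n+1}\|\le M\|e_n\|<\|e_n\|$. Consequently

$$\|z_{n+1}-x^*\|\le((1+\lambda)M+\lambda)d=R-(1-\lambda)d,$$

and $z_{n+1}\in D$ by (L3). Thus either $x_{n+1}=x^*$ or the same assumptions hold for $n+1$. $\square$

## 5. Examples

All the examples have $m=1$ and can be checked by hand.

### 5.1. The order

For $F(x)=x+ax^2+bx^3$ and $x^*=0$, the method is exactly

$$e_{n+1}=\frac{ae_n^2+2be_n^3+\lambda^2b(e_n-e_{n-1})^2e_n}{1+2ae_n+3be_n^2+\lambda^2b(e_n-e_{n-1})^2},$$

in agreement with (2.3).

If $a=1$ and $b=0$, then $e_n/(1+e_n)$ is squared at each step, whatever the value of $\lambda$. So the order two in Theorem 2.1 cannot be improved.

If $\lambda ab\ne0$, take $e_n=\kappa e_{n-1}^2$ with $\kappa$ fixed. Then

$$e_{n+1}=\big(a\kappa^2+\lambda^2b\kappa+o(1)\big)e_{n-1}^4\qquad(e_{n-1}\to0).$$

The coefficient is not a monomial in $\kappa$. Hence no error equation with a single leading monomial is valid for all small pairs $(e_{n-1},e_n)$.

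### 5.2. The semilocal case

Take $F(x)=\varepsilon(x^2-1)$ on $D=\mathbb R$, with $\lambda=1$, $x_0=2$ and $x_{-1}=2.1$. We may use $\omega(s,t)=\varepsilon(s+t)$, $\beta=1/(4\varepsilon)$ and $\eta=3/4$. Then $p=(2R+0.95)/4<0.64$ for $R\le0.8$.

Without the factor $\beta$, the number $q$ is $O(\varepsilon)$. For small $\varepsilon>0$, the smallest positive solution of $(1-Q)R=\eta$ then lies in $(0.75,0.8)$, and all the printed hypotheses of [5, Theorem 3.2] hold. Yet $F$ has no zero within distance $0.8$ of $x_0$.

### 5.3. The local case

Take $F(x)=x$ on $D=(-11,11)$, with $\lambda=1$, $\tilde x=1$, $\beta=1$, $\omega=\omega_0\equiv1/10$, $x_0=9$ and $x_{-1}=1$. Then $M=1/9$, $R=11$ and $|x_{-1}-x^*|<R-d=2$. So the printed hypotheses of [5, Theorem 4.4] hold. However, $z_0=17\notin D$, and the first step is undefined.

## 6. Conclusions

For a $C^3$ operator at a simple zero, and with the integral divided difference, the family (1.1) satisfies $s_{n+1}\le Ks_n^2$ near the zero, uniformly in $\lambda\in[0,1]$, where $s_n=\|e_n\|+\|e_{n-1}\|^2$. This inequality and the error equation come from averaging one Taylor expansion, and together they give the main theorem of [5]. The two convergence theorems for non-differentiable operators hold under the corrected hypotheses of Sections 3 and 4.
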